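# The Exact Price of Information Lag in Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier is retrained, people who learn of the change late keep responding to a rule that is no longer in use. Brown, Hod, and Kalemaj (AISTATS 2022) modeled this with $k$ groups that respond at different lags. They asked whether the choice of retraining algorithm can reduce the resulting disparity, and conjectured that it helps to wait for every group before retraining.

We determine the least worst-case disparity with which any algorithm can reach the stable classifier. Let $\rho<1$ be the strength of the feedback and let $\kappa=1/(1-\rho)$. In units where a straight move to the stable classifier costs at most one, the answer for every $\rho$ and $k$ is exactly
$$\sqrt{\operatorname{artanh}(\rho)/\rho},$$
which grows like $\sqrt{\frac12\log\kappa}$. This value is approached by phasing in the retrained classifier gradually. In contrast, the worst case is $\Theta(\sqrt\kappa)$ for repeated risk minimization and $(1+\rho)\kappa$ for its delayed variant, which reverses the conjectured ordering. For strategic populations, we also find the exact asymptotic trade-off between convergence time and the utility lost by the worst-off group.

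## 1 INTRODUCTION

A lender revises its credit model. Some applicants hear about the revision at once and adjust their finances. Others act for months on advice meant for the previous model. The second group is at a disadvantage even if the two groups are otherwise identical.

The lender cannot simply revise once and stop. Its predictions are *performative* (Perdomo et al., 2020): each new model changes the data and so calls for another revision. The process ends at a *stable* classifier, which is optimal for the data it induces. The lender does not know this classifier in advance and can find it only by deploying others. Every step of that search is costly for people who are slow to learn of it.

Brown, Hod, and Kalemaj (2022) introduced a stateful framework that captures this situation. They studied *repeated risk minimization* (RRM), which retrains in every round, and *$k$-Delayed RRM*, which retrains only after all groups have caught up. They proved that both converge, and conjectured that the delayed algorithm treats the groups more equally. Their simulation was inconclusive, and they proposed fairness under unequal information as a direction for future work.

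We ask how much disparity an institution must cause in order to reach stability, and which algorithm causes no more than that.

### 1.1 Our Framework

The institution publishes one classifier $\theta_t$ per round. People who believe that the classifier is $\theta$ generate features and labels from a distribution $\mathcal D(\theta)$. The map $\mathcal D$ is unknown to the institution. Initially, everyone is adapted to an incumbent classifier $\theta_0$, and we set $\theta_t=\theta_0$ for $t\le0$.

**Example 1** ($k$ Groups Respond Slowly; Brown et al., 2022). There are $k\ge2$ groups of equal size. In round $t$, group $j$ has distribution $\mathcal D(\theta_{t-j+1})$. The institution observes the mixture
$$d_t=\frac1k\sum_{j=1}^k\mathcal D(\theta_{t-j+1}).$$

These groups differ only in when they receive information. We measure their disparity by the Wasserstein distance between their feature distributions, summed over time and taken per round of lag. For a strategic population, we can also measure the harm directly.

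**Example 2** (Strategic Applicants). Each individual has a private cost function $c$ and chooses features $x$ to maximize the utility $\langle\theta,x\rangle-c(x)$. An individual who optimizes against an outdated $\theta$ loses utility. Up to the sign of the score, the credit simulation of Brown et al. is the case of quadratic costs.

### 1.2 Our Results

We use the assumptions under which Brown et al. prove convergence: a $\beta$-jointly smooth, $\gamma$-strongly convex loss and an $\varepsilon$-sensitive response, with $\rho=\varepsilon\beta/\gamma<1$. Write
$$\kappa=\frac1{1-\rho},\qquad \Lambda(\rho)=\frac{\operatorname{artanh}\rho}{\rho}=\frac1{2\rho}\log\frac{1+\rho}{1-\rho}.$$
We normalize disparity so that an institution that knew the stable classifier could reach it at cost at most one.

**Theorem 1** (Informal, see Theorems 4 and 5). *The least worst-case disparity among all convergent algorithms, deterministic or randomized, is exactly $\sqrt{\Lambda(\rho)}$.*

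The upper bound comes from *Phased RRM*. This algorithm retrains in every round, but publishes a weighted average of the retrained classifier and the incumbent. It converges linearly and needs no group labels. The lower bound holds however many rounds the institution is willing to spend.

**Theorem 2** (Informal, see Theorem 7). *Suppose the population is strategic and the institution must approximately converge within $T$ rounds. As $T\to\infty$, the minimax normalized utility loss of the worst-off group is $(1+o(1))(k-1)^2\Lambda(\rho)/(2T)$.*

The two algorithms of Brown et al. are far from these limits.

**Theorem 3** (Informal, see Theorem 8). *The worst-case disparity is $\Theta(\sqrt\kappa)$ for RRM and $(1+\rho)\kappa$ for $k$-Delayed RRM. On a single strategic instance, the slowest group loses utility of order $k\kappa$ under $k$-Delayed RRM, but only $O(k\log(2\kappa))$ under RRM.*

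| Algorithm | Worst-case disparity | At $\rho=0.99$ |
|---|---|---|
| $k$-Delayed RRM | $(1+\rho)\kappa$ | $199$ |
| RRM | between $\frac57\sqrt\kappa$ and $10\sqrt\kappa$ | at least $7.1$ |
| Optimum, approached by Phased RRM | $\sqrt{\Lambda(\rho)}$ | $1.64$ |

Unequal lags average out the oscillations of retraining. Waiting for everyone removes this damping.

### 1.3 Related Work

The closest work is that of Brown et al. (2022), whose model and question we take up. Hu et al. (2019) and Milli et al. (2019) study unequal costs of strategic behavior, and Bechavod et al. (2022) study groups with different knowledge of a fixed decision rule. Our subject is the disparity created by the search for a rule.

Recent work measures that search in other ways. Anagnostides et al. (2026) show that computing a stable classifier is PPAD-hard beyond the contractive regime. Farina and Perdomo (2026a,b) find stable mixtures without sensitivity assumptions, and study how few deployments suffice. Neither line of work bounds the disparity between groups.

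Averaging with a fixed anchor is due to Halpern (1967). Park and Ryu (2022) show that an anchored method has the exactly optimal residual after a given number of evaluations of a contraction. Weighted bounds on squared steps appear in the analysis of accelerated fixed-point methods (Boț and Nguyen, 2023).

Our problem reduces to the total *distance traveled* by an algorithm. Gupta et al. (2021) bound this distance for gradient descent and gradient flow, obtaining a square-root-logarithmic dependence on the condition number for quadratics. Bubeck et al. (2020) give dimension-dependent bounds for chasing nested convex bodies. To our knowledge, the optimal distance over all algorithms for an unknown nonlinear contraction was not known.

We borrow three further ideas.

- The coupling analysis of RRM adapts the approach of Cominetti et al. (2014) and Bravo and Cominetti (2018) to averaged nonexpansive iterations.
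- Hiding successive directions is a standard lower-bound device (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016).
- Theorem 2 has the form "squared length divided by time," familiar from finite-time thermodynamics (Salamon and Berry, 1983).

## 2 FRAMEWORK AND MAIN RESULTS

Classifiers lie in a closed convex subset $\Theta$ of a Euclidean space of any finite dimension. An example $z=(x,y)$ consists of a feature vector and a label, which may also be a vector. All norms are Euclidean, and $\mathcal W_1$ is the Wasserstein-1 distance.

The loss $\ell(z;\theta)$ is $\gamma$-strongly convex in $\theta$. It is also $\beta$-jointly smooth, meaning that $\nabla_\theta\ell$ is $\beta$-Lipschitz in each of $z$ and $\theta$. Let
$$G(d)=\arg\min_{\theta\in\Theta}\mathbb E_{z\sim d}\,\ell(z;\theta).$$
Write $\mathcal D_X(\theta)$ for the feature marginal of $\mathcal D(\theta)$. We assume that
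$$\mathcal W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\varepsilon\|\theta-\theta'\|,\qquad 
\mathcal W_1(\mathcal D_X(\theta),\mathcal D_X(\theta'))\le\varepsilon_X\|\theta-\theta'\|.$$
The second condition is no extra restriction, since it always holds with $\varepsilon_X=\varepsilon$.

Fix $k\ge2$ and $\rho\in(0,1)$. An *instance* is a choice of these objects and of $\theta_0$, with $\varepsilon\beta/\gamma=\rho$ and the dynamics of Example 1. It has a unique stable classifier $\theta_{\mathrm S}=G(\mathcal D(\theta_{\mathrm S}))$. Put $R=\|\theta_0-\theta_{\mathrm S}\|$ and assume $R>0$.

An *algorithm* chooses $\theta_{t+1}$ from $d_0,\dots,d_t$ and its own random coins. It may know $\Theta$, $\ell$, $\theta_0$, and all the constants, including $R$. It is *convergent* if $\theta_t\to\theta_{\mathrm S}$ almost surely on every instance.

**Definition 1** (Disparity). For groups $i<j$, let
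$$\Delta_{ij}=\sum_{t\ge1}\mathcal W_1\big(\mathcal D_X(\theta_{t-i+1}),\mathcal D_X(\theta_{t-j+1})\big).$$
The *disparity* of a run is $\Delta=\max_{i<j}\Delta_{ij}/(j-i)$.

If acceptance probabilities are $L$-Lipschitz in the features, the cumulative gap between the acceptance rates of groups $i$ and $j$ is at most $L(j-i)\Delta$. By the triangle inequality, the maximum in Definition 1 is attained by adjacent groups. Hence
$$\Delta=\Delta_{12}\le\varepsilon_X\,\mathrm{Len},\qquad\text{where}\quad \mathrm{Len}=\sum_{t\ge1}\|\theta_t-\theta_{t-1}\|.$$

### 2.1 Phased Retraining and Minimax Disparity

> **Algorithm 1: Phased RRM**
>
> **Input:** incumbent $\theta_0$ and weights $0=\alpha_0\le\alpha_1\le\dots\le1$.
>
> For $t=1,2,\dots$:
> 1. Retrain: $g_t=G(d_{t-1})$.
> 2. Publish $\theta_t=(1-\alpha_t)\theta_0+\alpha_tg_t$.
> 3. Observe $d_t$.

**Theorem 4.** *Let $0<\xi\le\frac12$ and $0<\eta\le\xi/(4k\kappa)$. On every instance, Phased RRM with $\alpha_t=\tanh(\eta t)$ satisfies*

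*(a) $\|\theta_t-\theta_{\mathrm S}\|\le4\kappa e^{-2\eta t}R$ for all $t$;*

*(b) $\mathrm{Len}\le(1+\xi)R\sqrt{\Lambda(\rho)}$.*

The algorithm needs only an upper bound on $k\kappa$. With the largest permitted $\eta$, it reaches distance $\delta R$ in $O(\xi^{-1}k\kappa\log(4\kappa/\delta))$ rounds. The standard guarantee for RRM is $O(k\kappa\log(1/\delta))$ rounds.

Our main result is that the constant in (b) cannot be improved.

**Theorem 5.** *For every $k\ge2$ and $\rho\in(0,1)$,*
$$\inf_{\text{convergent algorithms}}\ \sup_{\text{instances}}\ \frac{\mathbb E\,\Delta}{\varepsilon_XR}=\sqrt{\Lambda(\rho)}.$$
*The lower bound holds even if the institution observes each group separately.*

The proof also gives an exact complexity for Banach's fixed point theorem.

**Corollary 1.** *Consider methods whose query points converge to the fixed point of an unknown $\rho$-contraction of a Euclidean space, given only evaluations of the map. Over all dimensions, the minimax ratio of the expected length of the query path to the initial distance from the fixed point is $\sqrt{\Lambda(\rho)}$.*

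The upper bound extends to the general framework of Brown et al., in which $d_t=\mathtt{Tr}(d_{t-1};\theta_t)$. The transition map is *$\varepsilon_0$-jointly sensitive* if
$$\mathcal W_1(\mathtt{Tr}(d;\theta),\mathtt{Tr}(d';\theta'))\le\varepsilon_0\mathcal W_1(d,d')+\varepsilon_0\|\theta-\theta'\|.$$
Let $d_\theta$ denote the fixed point of $\mathtt{Tr}(\cdot;\theta)$. It describes a population that is fully adapted to $\theta$.

**Theorem 6.** *Suppose $\mathtt{Tr}$ is $\varepsilon_0$-jointly sensitive, $\varepsilon_0(1+\beta/\gamma)<1$, and $d_0=d_{\theta_0}$. Put $\rho=\beta\varepsilon_0/(\gamma(1-\varepsilon_0))<1$. For every $\xi\in(0,\frac12]$ and all sufficiently small $\eta$, both conclusions of Theorem 4 hold. Moreover,*
$$\sum_{t\ge1}\mathcal W_1(d_t,d_{\theta_t})\le\Big(\frac{\varepsilon_0}{1-\varepsilon_0}\Big)^2(1+\xi)R\sqrt{\Lambda(\rho)}.$$

The condition on $\varepsilon_0$ is the one under which Brown et al. prove that a unique stable pair exists and that RRM converges to it.

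### 2.2 Utility and Deadlines

Call an instance *strategic* if features are chosen as in Example 2, with closed, $(1/\varepsilon_X)$-strongly convex costs that have the same distribution in every group. Labels may respond in any way consistent with $\varepsilon$-sensitivity.

Let $U_j$ be the mean utility of group 1 minus that of group $j$, summed over all rounds. Let $U=\max_jU_j$.

These quantities also determine the signed gap in outcomes. Let $\bar c(\theta)$ be the mean cost paid by people responding to $\theta$, which we assume is finite.

**Claim 1.** *On a strategic instance,*
$$0\le U_j\le\frac{\varepsilon_X}2\sum_{t\ge1}\|\theta_t-\theta_{t-j+1}\|^2,$$
*with equality on the right for the cost $\|x\|^2/(2\varepsilon_X)$. If $\theta_t\to\theta_{\mathrm S}$, the cumulative gap in mean score $\langle\theta_t,x\rangle$ between groups 1 and $j$ equals*
$$(j-1)\big(\bar c(\theta_{\mathrm S})-\bar c(\theta_0)\big)+U_j.$$

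The first term is the same for every convergent algorithm, so $U_j$ is exactly the part of the score gap that the institution controls. It can be reduced by moving slowly. Say that an algorithm *meets deadline $T$* if, almost surely on every instance, $\|\theta_t-\theta_{\mathrm S}\|\le R/\sqrt T$ for all $t\ge T$.

**Theorem 7.** *For every $k\ge2$ and $\rho\in(0,1)$,*
$$\lim_{T\to\infty}\ T\cdot\inf_{\text{algorithms meeting deadline }T}\ \sup_{\text{strategic instances}}\ \frac{\mathbb E\,U}{\varepsilon_XR^2}=\frac{(k-1)^2}{2}\,\Lambda(\rho).$$
*Phased RRM attains this limit with $\alpha_t=\min\{1,\tanh(\eta t)/\rho\}$ and $\eta=\operatorname{artanh}(\rho)/T$.*

## 3 RRM AND $k$-DELAYED RRM

RRM publishes $\theta_t=G(d_{t-1})$. The delayed algorithm keeps each classifier for $k$ rounds, so it publishes $\theta_t=(G\circ\mathcal D)^{\lceil t/k\rceil}(\theta_0)$. One family of instances gives the lower bounds for both.

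**Example 3** (Rotating Feedback). Take $\Theta=\mathbb C$, the cost $|x|^2/(2\rho)$, and the loss $\frac12|\theta-e^{i\varphi}x|^2$. The response to $\theta$ is $x=\rho\theta$. Thus $\beta=\gamma=1$, $\varepsilon=\varepsilon_X=\rho$, and $\theta_{\mathrm S}=0$. Start from $\theta_0=R$.

**Theorem 8.** *The following bounds on $\Delta$ hold on every instance, and those on $U$ hold on every strategic instance.*

*(a) For $k$-Delayed RRM,*
$$\Delta\le(1+\rho)\kappa\,\varepsilon_XR,\qquad U\le\tfrac12(1+\rho)\kappa\,(k-1)\varepsilon_XR^2.$$
*Both are equalities in Example 3 with $\varphi=\pi$.*

*(b) For RRM,*
$$\Delta\le10\sqrt\kappa\,\varepsilon_XR,\qquad U\le(2+8\log\kappa)(k-1)\varepsilon_XR^2.$$
*In Example 3 with $\varphi=\kappa^{-1/2}$, RRM has $\Delta\ge\frac57\sqrt\kappa\,\varepsilon_XR$.*

In Example 3 with $\varphi=\pi$, delay is therefore worse by an unbounded factor as $\rho\to1$, in both disparity and utility. By Claim 1, it also increases the signed score gap. So the conjecture of Brown et al. fails as a general principle, even with quadratic costs. We do not claim that RRM is better on every instance.

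## 4 DISCUSSION

Some disparity is unavoidable, because the institution must move to the stable classifier and must discover the way as it goes. The price of that discovery is the factor $\sqrt{\Lambda(\rho)}$, which is below two even at $\rho=0.999$. The much larger worst cases of RRM and its delayed variant come from the algorithms themselves.

Our results assume exact access to distributions and a single published classifier per round. The lower bound uses a dimension that depends on the desired precision, and the exact value in a fixed dimension remains open. Theorem 5 concerns disparity per round of lag, and does not give the optimum for one prescribed pair of distant groups. The best joint dependence on disparity and sample size is also open.

## 5 SOCIETAL IMPACT

Our model isolates one source of disadvantage, namely late information. A small disparity in this sense says nothing about whether the stable classifier is itself fair. Phasing in a new classifier also prolongs any harm done by the incumbent, and this must be weighed against the benefit to slower groups.

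## References

- Anagnostides, I., Chauhan, R., Panageas, I., Sandholm, T., and Yan, J. (2026). On the computational complexity of performative prediction. arXiv:2601.20180.
- Bechavod, Y., Podimata, C., Wu, Z. S., and Ziani, J. (2022). Information discrepancy in strategic learning. *ICML*.
- Boț, R. I. and Nguyen, D.-K. (2023). Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. *SIAM J. Numer. Anal.*
- Bravo, M. and Cominetti, R. (2018). Sharp convergence rates for averaged nonexpansive maps. *Israel J. Math.*
- Brown, G., Hod, S., and Kalemaj, I. (2022). Performative prediction in a stateful world. *AISTATS*. arXiv:2011.03885.
- Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., and Sellke, M. (2020). Chasing nested convex bodies nearly optimally. *SODA*.
- Cominetti, R., Soto, J. A., and Vaisman, J. (2014). On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.*
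- Farina, G. and Perdomo, J. C. (2026a). The stability of online algorithms in performative prediction. arXiv:2602.24207.
- Farina, G. and Perdomo, J. C. (2026b). Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.
- Gupta, C., Balakrishnan, S., and Ramdas, A. (2021). Path length bounds for gradient descent and flow. *JMLR*.
- Halpern, B. (1967). Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*
- Hu, L., Immorlica, N., and Vaughan, J. W. (2019). The disparate effects of strategic manipulation. *FAT\**.
- Kirszbraun, M. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*
- Mattner, L. and Roos, B. (2008). Maximal probabilities of convolution powers of discrete uniform distributions. *Statist. Probab. Lett.*
- Milli, S., Miller, J., Dragan, A., and Hardt, M. (2019). The social cost of strategic classification. *FAT\**.
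- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Park, J. and Ryu, E. K. (2022). Exact optimal accelerated complexity for fixed-point iterations. *ICML*.
- Perdomo, J. C., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. *ICML*.
- Salamon, P. and Berry, R. S. (1983). Thermodynamic length and dissipated availability. *Phys. Rev. Lett.*
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

# Supplementary Material

## A PROOFS OF THEOREMS

We use three published results.

**Lemma 1** (Perdomo et al., 2020). *For a $\beta$-jointly smooth, $\gamma$-strongly convex loss, $\|G(d)-G(d')\|\le\frac\beta\gamma\mathcal W_1(d,d')$.*

**Lemma 2** (Kirszbraun, 1934). *A $\rho$-Lipschitz map from a subset of a Euclidean space $H$ into $H$ extends to a $\rho$-Lipschitz map $H\to H$.*

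**Lemma 3** (Mattner and Roos, 2008, with a weaker constant). *A sum of $n$ independent uniform variables on $\{1,\dots,k\}$, where $k\ge2$, takes each value with probability at most $2/(k\sqrt n)$.*

Let $J$ be uniform on $\{1,\dots,k\}$, so that $d_{t-1}=\mathbb E\,\mathcal D(\theta_{t-J})$. Write $g_t=G(d_{t-1})$. Let $J'$ also be uniform, coupled with $J$ in any way. Lemma 1 and the joint convexity of $\mathcal W_1$ give
$$\|g_a-g_b\|\le\rho\,\mathbb E\|\theta_{a-J}-\theta_{b-J'}\|\qquad(a,b\ge1).\tag{1}$$
Taking $J'=J$, and arguing in the same way with $\mathcal D(\theta_{\mathrm S})$, we obtain for $t\ge1$
$$\|g_{t+1}-g_t\|\le\rho\,\mathbb E\|\theta_{t+1-J}-\theta_{t-J}\|,\qquad
\|g_t-\theta_{\mathrm S}\|\le\rho\,\mathbb E\|\theta_{t-J}-\theta_{\mathrm S}\|.\tag{2}$$
For Phased RRM, the second inequality implies
$$\|\theta_t-\theta_{\mathrm S}\|\le(1-\alpha_t)R+\rho\,\mathbb E\|\theta_{t-J}-\theta_{\mathrm S}\|.\tag{3}$$

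Throughout, $e_t=\|\theta_{t+1}-\theta_t\|^2$, which is zero for $t<0$. All our bounds for Phased RRM rest on the next lemma.

**Lemma 4.** *Suppose the iterates of Phased RRM satisfy (2) for some positive integer random variable $J$, and that $0=\alpha_0<\dots<\alpha_N$. Put $P_t=1/(\alpha_{t+1}-\alpha_t)$ and $Q_t=\alpha_t\alpha_{t+1}P_t$. Then*
$$\sum_{t=0}^{N-1}\Big(P_t-\rho^2\,\mathbb E\big[Q_{t+J}\mathbf 1_{\{t+J<N\}}\big]\Big)e_t\le\alpha_N\|g_N-\theta_0\|^2.$$

*Proof.* Translate so that $\theta_0=0$, and set $g_0=g_1$. Then $\theta_t=\alpha_tg_t$ for $t\ge0$. Expanding both sides verifies the identity
$$\|\alpha'g'-\alpha g\|^2=\alpha\alpha'\|g'-g\|^2+(\alpha'-\alpha)\big(\alpha'\|g'\|^2-\alpha\|g\|^2\big).$$
Therefore
$$P_te_t=Q_t\|g_{t+1}-g_t\|^2+\alpha_{t+1}\|g_{t+1}\|^2-\alpha_t\|g_t\|^2.$$
By (2) and Jensen's inequality, $\|g_{t+1}-g_t\|^2\le\rho^2\,\mathbb E\,e_{t-J}$. Sum over $0\le t<N$ and collect the coefficient of each $e_t$. ∎

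### A.1 Proofs of Theorems 4 and 6

*Proof of Theorem 4.* We use only (2) and the bound
$$\mathbb E\,e^{2\eta J}\le1+\xi/\kappa.\tag{4}$$
This bound holds because $2\eta k\le\xi/(2\kappa)$.

**(a)** By (4), we have $\rho\,\mathbb Ee^{2\eta J}\le(1-1/\kappa)(1+\xi/\kappa)\le1-1/(2\kappa)$. Also, $1-\alpha_t\le2e^{-2\eta t}$. The claim is clear for $t\le0$. By (3) and induction,
$$\|\theta_t-\theta_{\mathrm S}\|\le\Big(2+4\kappa\big(1-\tfrac1{2\kappa}\big)\Big)e^{-2\eta t}R=4\kappa e^{-2\eta t}R.$$
It follows from (2) that $g_t\to\theta_{\mathrm S}$ as well.

**(b)** Put $X_t=\cosh((2t+1)\eta)$. The hyperbolic addition formulas give
$$P_t=\frac{X_t+\cosh\eta}{2\sinh\eta},\qquad Q_t=\frac{X_t-\cosh\eta}{2\sinh\eta}.\tag{5}$$
Define
$$K_t=P_t-\rho^2Q_t=\frac{1-\rho^2\alpha_t\alpha_{t+1}}{\alpha_{t+1}-\alpha_t}.$$
By (5), $K_t\ge(1-\rho^2)X_t/(2\sinh\eta)$. Since $X_{t+j}\le e^{2\eta j}X_t$ and $\rho^2\le(1+\rho)/2$, inequality (4) yields
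$$\rho^2(\mathbb E\,Q_{t+J}-Q_t)\le\frac{\rho^2\xi(1-\rho)X_t}{2\sinh\eta}\le\frac\xi2K_t.$$
So the coefficient of $e_t$ in Lemma 4 is at least $(1-\xi/2)K_t$. Letting $N\to\infty$,
$$\sum_{t\ge0}K_te_t\le\frac{R^2}{1-\xi/2}.$$

Now put $a_t=\operatorname{artanh}(\rho\alpha_t)$. The subtraction formula for $\tanh$ shows that
$$\frac1{K_t}=\frac{\tanh(a_{t+1}-a_t)}\rho\le\frac{a_{t+1}-a_t}\rho.$$
Hence $\sum_t1/K_t\le\Lambda(\rho)$. By the Cauchy–Schwarz inequality,
$$\mathrm{Len}^2\le\Big(\sum_tK_te_t\Big)\Big(\sum_t\frac1{K_t}\Big)\le\frac{R^2\Lambda(\rho)}{1-\xi/2}\le(1+\xi)^2R^2\Lambda(\rho).\qquad∎$$

*Proof of Theorem 6.* Set $d_t=d_0$ for $t<0$. The transition equation then holds at every integer time. Unrolling joint sensitivity gives, for every $\theta$,
$$\mathcal W_1(d_t,d_{t-1})\le\sum_{j\ge1}\varepsilon_0^j\|\theta_{t+1-j}-\theta_{t-j}\|,\qquad
\mathcal W_1(d_t,d_\theta)\le\sum_{j\ge1}\varepsilon_0^j\|\theta_{t+1-j}-\theta\|.$$
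By Lemma 1, (2) holds with the stated $\rho$ and with $\Pr(J=j)=(1-\varepsilon_0)\varepsilon_0^{j-1}$. Inequality (4) holds for small $\eta$, so the previous proof applies.

Finally, take $\theta=\theta_t$ in the second bound and sum over $t$. The result is at most
$$\sum_{j\ge1}(j-1)\varepsilon_0^j\,\mathrm{Len}=\frac{\varepsilon_0^2}{(1-\varepsilon_0)^2}\,\mathrm{Len}.\qquad∎$$

### A.2 Proofs of Theorem 5 and Corollary 1

We construct a contraction that reveals the next segment of a curved path only after the algorithm has advanced past the current segment.

Fix $n\ge2$, and let $h=\rho/n$ and $\tau_i=ih$. Let $H_i\subset\mathbb R^n$ be the span of the first $i$ coordinate vectors $\mathbf e_1,\dots,\mathbf e_i$. Set $N_0=0$ and $w_0=0$. For $1\le i\le n$, define
$$N_i=\frac1{\sqrt{(1-\tau_{i-1}^2)(1-\tau_i^2)}},\qquad M_i=\sum_{j\le i}\sqrt{N_j^2-N_{j-1}^2}\ \mathbf e_j,\qquad w_i=h\sum_{j\le i}M_j.$$
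The numbers $N_i=\|M_i\|$ increase strictly, and $M_i$ is the projection of $M_{i+1}$ onto $H_i$.

The polygon $w_0,\dots,w_n$ has length $h\sum_iN_i$. As $n\to\infty$, Riemann sums give
$$h\sum_iN_i\to\int_0^\rho\frac{d\tau}{1-\tau^2}=\operatorname{artanh}\rho,$$
$$\|w_n\|^2=h^2\sum_{i,j}N_{\min(i,j)}^2\to2\int_0^\rho\frac{\rho-\tau}{(1-\tau^2)^2}\,d\tau=\rho\operatorname{artanh}\rho.$$
Consequently,
$$\frac{h\sum_iN_i}{\|w_n\|}\to\sqrt{\Lambda(\rho)}.\tag{6}$$

The points of $H_i$ that have not advanced past $w_i$ form the set
$$A_i=\{z\in H_i:\langle M_i,z-w_i\rangle\le0\}.$$
We have $0\in A_1$. We also have $A_i\subset A_{i+1}$, because for $z\in H_i$,
$$\langle M_{i+1},z-w_{i+1}\rangle=\langle M_i,z-w_i\rangle-hN_{i+1}^2.$$

**Lemma 5.** *There is a $\rho$-Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^n$ with $\Phi(w_n)=w_n$ and $\Phi(A_i)\subset H_i$ for every $i$.*

*Proof.* Define two points of $H_i$ by
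$$Y_i=w_i+(\rho-\tau_i)M_i,\qquad C_i=w_i+\frac{\tau_{i-1}}\rho(\rho-\tau_i)M_i.$$
Note that $Y_n=C_n=w_n$. For $i<n$, substituting $w_{i+1}=w_i+hM_{i+1}$ gives
$$Y_{i+1}=w_i+(\rho-\tau_i)M_{i+1},\qquad C_{i+1}=w_i+\frac{\tau_{i+1}}\rho(\rho-\tau_i)M_{i+1}.$$

Let $z\in A_i$. Then $\langle M_{i+1},z-w_i\rangle=\langle M_i,z-w_i\rangle\le0$, and so
$$\begin{aligned}
\rho^2\big(\|z-C_{i+1}\|^2-\|z-C_i\|^2\big)
&=-4\rho h(\rho-\tau_i)\langle M_i,z-w_i\rangle+(\rho-\tau_i)^2\big(\tau_{i+1}^2N_{i+1}^2-\tau_{i-1}^2N_i^2\big)\\
&\ge(\rho-\tau_i)^2(N_{i+1}^2-N_i^2)\\
&=\|Y_{i+1}-Y_i\|^2.
\end{aligned}\tag{7}$$
The second line uses the identity $(1-\tau_{i+1}^2)N_{i+1}^2=(1-\tau_{i-1}^2)N_i^2$.

We now construct $\rho$-Lipschitz maps $\Phi_i:H_i\to H_i$ such that $\Phi_i(C_i)=Y_i$ and $\Phi_{i+1}=\Phi_i$ on $A_i$. Start with the constant map $\Phi_1\equiv Y_1$.

Suppose $\Phi_i$ is given, and let $z\in A_i$. The vector $Y_{i+1}-Y_i$ is orthogonal to $H_i$. By (7),
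$$\begin{aligned}
\|\Phi_i(z)-Y_{i+1}\|^2&=\|\Phi_i(z)-Y_i\|^2+\|Y_{i+1}-Y_i\|^2\\
&\le\rho^2\|z-C_i\|^2+\|Y_{i+1}-Y_i\|^2\le\rho^2\|z-C_{i+1}\|^2.
\end{aligned}$$
Thus the restriction of $\Phi_i$ to $A_i$, together with the assignment $C_{i+1}\mapsto Y_{i+1}$, is $\rho$-Lipschitz. Lemma 2 extends it to a map $\Phi_{i+1}$ on $H_{i+1}$.

Take $\Phi=\Phi_n$, which fixes $w_n$. Since the sets $A_i$ are nested, $\Phi=\Phi_i$ on $A_i$. ∎

Next we hide the coordinate directions. The dimension needed depends on how far the algorithm travels, and not on how many queries it makes.

**Lemma 6.** *Let $\rho,\xi\in(0,1)$ and $B\ge1$. There are an integer $n$, numbers $\delta,R>0$, and a random $\rho$-contraction $\Psi$ of a fixed Euclidean space, whose fixed point $\theta_{\mathrm S}$ has norm $R$, with the following property.*

*Let any randomized algorithm start at $\theta_0=0$ and choose $\theta_{t+1}$ from $\Psi(\theta_0),\dots,\Psi(\theta_t)$. With probability at least $1-\xi$, for every $T$ such that*
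$$\|\theta_T-\theta_{\mathrm S}\|\le\delta R\qquad\text{and}\qquad\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|\le BR,$$
*there are times $0=t_0\le t_1\le\dots\le t_n=T$ with*
$$\sum_{i=1}^n\|\theta_{t_i}-\theta_{t_{i-1}}\|\ge(1-\xi)R\sqrt{\Lambda(\rho)}.$$

*Proof.* **The map.** By (6), we can fix $n$ with $h\sum_iN_i>(1-\xi)\sqrt{\Lambda(\rho)}\,\|w_n\|$. Let $\Phi$ be the map from Lemma 5.

Split $\mathbb R^{nb}$ into $n$ blocks of dimension $b$. Choose independent uniform unit vectors $v_1,\dots,v_n$, one in each block. Let $V$ be the matrix with these orthonormal columns.

Let $s:\mathbb R^n\to\mathbb R^n$ apply $a\mapsto\operatorname{sign}(a)\max(|a|-\zeta,0)$ to each coordinate. This map is 1-Lipschitz and moves each point by at most $\zeta\sqrt n$. Define
$$\Psi(\theta)=V\,\Phi\big(s(V^\top\theta)\big).$$
The fixed point of $\Psi$ is $Vw$, where $w$ is the fixed point of $\Phi\circ s$. In particular, $R=\|w\|$ is not random. From $\|w-w_n\|\le\rho(\|w-w_n\|+\zeta\sqrt n)$ we get $\|w-w_n\|\le\kappa\zeta\sqrt n$.

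Put $\delta'=\delta R+(\kappa+1)\zeta\sqrt n$. Choose $\zeta,\delta>0$ so small that $R>0$ and
$$\delta'<\operatorname{dist}(w_n,H_{n-1}),\qquad h\sum_iN_i-\delta'\ge(1-\xi)R\sqrt{\Lambda(\rho)}.\tag{8}$$
Then choose $b$ so that $n^2BR/(\zeta\sqrt b)\le\xi$.

**Later directions stay hidden.** Let $\Pi_i$ be the projection onto $H_i$. The map
$$\Psi_i(\theta)=V\,\Pi_i\,\Phi\big(\Pi_i\,s(V^\top\theta)\big)$$
depends only on $v_1,\dots,v_i$. Let $(\theta^{(i)}_t)$ be the run of the algorithm against $\Psi_i$, using the same coins.

For $j>i$, this run is independent of $v_j$. Consider its initial portion of length at most $BR$. On that portion, $\sup_t|\langle v_j,\theta_t^{(i)}\rangle|$ is at most the sum of $|\langle v_j,\cdot\rangle|$ over the steps. Since $\mathbb E|\langle v_j,u\rangle|\le\|u\|/\sqrt b$ for every fixed $u$, this sum has expectation at most $BR/\sqrt b$.

By Markov's inequality and a union bound over $i<j$, all these suprema are at most $\zeta$ with probability at least $1-\xi$. We work on this event.

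**The algorithm must pass each segment.** Take $T$ as in the statement, and write $z_t=s(V^\top\theta_t)$. Then $\|z_T-w_n\|\le\delta'$, so $z_T\notin H_{n-1}$ by (8).

For $1\le i<n$, let $t_i$ be the first time at which $z_t\notin A_i$. Set $t_0=0$ and $t_n=T$. These times exist and are nondecreasing, because the sets $A_1,\dots,A_{n-1}$ are nested and lie in $H_{n-1}$.

Fix $1\le i<n$. For $t<t_i$, we have $z_t\in A_i$, so Lemma 5 gives $\Psi(\theta_t)=\Psi_i(\theta_t)$. Hence $\theta_t=\theta^{(i)}_t$ for all $t\le t_i$. It follows that $|\langle v_j,\theta_{t_i}\rangle|\le\zeta$ for all $j>i$, which means that $z_{t_i}\in H_i$.

Write $u_i=z_{t_i}-w_i$ and $p_i=M_i/N_i$. Since $z_{t_i}\in H_i\setminus A_i$, we have $\langle p_i,u_i\rangle>0$, and therefore
$$\langle p_{i+1},u_i\rangle=\frac{N_i}{N_{i+1}}\langle p_i,u_i\rangle\le\langle p_i,u_i\rangle.$$
The $p_i$ are unit vectors and $u_0=0$. Thus
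$$\begin{aligned}
\sum_{i=1}^n\|\theta_{t_i}-\theta_{t_{i-1}}\|
&\ge\sum_{i=1}^n\langle p_i,z_{t_i}-z_{t_{i-1}}\rangle\\
&=h\sum_{i=1}^nN_i+\sum_{i=1}^{n-1}\langle p_i-p_{i+1},u_i\rangle+\langle p_n,u_n\rangle\\
&\ge h\sum_{i=1}^nN_i-\delta'.
\end{aligned}$$
Now apply (8). ∎

*Proof of Theorem 5.* The upper bound follows from Theorem 4 by letting $\xi\to0$.

For the lower bound, fix $\rho'<\rho$ and $\xi\in(0,1)$. Apply Lemma 6 with $\rho'$ in place of $\rho$ and with $B=k\sqrt{\Lambda(\rho')}$. Put $\varepsilon_X=\sqrt{\rho^2-\rho'^2}$, and define
$$\mathcal D(\theta)=\text{the point mass at }\big(\varepsilon_X\theta,\ \Psi(\theta)\big),\qquad \ell((x,y);\theta)=\tfrac12\|\theta-y\|^2.\tag{9}$$
Here $\beta=\gamma=1$ and $\varepsilon=\rho$, and the stable classifier is the fixed point of $\Psi$. The instance is strategic, with cost $\|x\|^2/(2\varepsilon_X)$. The label is the fixed but unknown function $\Psi(x/\varepsilon_X)$ of the chosen features.

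Every group's distribution is determined by the published classifiers and the values of $\Psi$ at them. So Lemma 6 applies to the institution's algorithm. Moreover, $\Delta=\varepsilon_X\mathrm{Len}$.

A convergent algorithm eventually comes within $\delta R$ of $\theta_{\mathrm S}$. On the event of Lemma 6, either it has traveled more than $BR$ by then, or the conclusion of the lemma holds. In both cases, $\mathrm{Len}\ge(1-\xi)R\sqrt{\Lambda(\rho')}$. Hence some realization of $\Psi$ has
$$\mathbb E\,\Delta\ge(1-\xi)^2\,\varepsilon_XR\sqrt{\Lambda(\rho')}.$$
Let $\xi\to0$ and $\rho'\to\rho$. ∎

*Proof of Corollary 1.* Let $F$ be the contraction and set $g_t=F(\theta_{t-1})$. Then (2) holds with $J\equiv1$, so the proof of Theorem 4 gives the upper bound. Lemma 6 gives the lower bound, as in the previous proof. ∎

### A.3 Proofs of Claim 1 and Theorem 7

*Proof of Claim 1.* The convex conjugate $c^*$ is $\varepsilon_X$-smooth, and the best response is $x(\theta)=\nabla c^*(\theta)$. The utility lost by responding to $\theta'$ when $\theta$ is deployed is
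$$c^*(\theta)-c^*(\theta')-\langle\nabla c^*(\theta'),\theta-\theta'\rangle.$$
This lies between $0$ and $\frac{\varepsilon_X}2\|\theta-\theta'\|^2$, and it equals the upper bound for the quadratic cost.

Score is utility plus cost. The cost gap between groups 1 and $j$ over the first $N$ rounds telescopes to
$$\sum_{t=N-j+2}^N\bar c(\theta_t)-(j-1)\bar c(\theta_0).$$
Since $\theta\in\partial c(x(\theta))$, we have
$$|c(x(\theta))-c(x(\theta'))|\le\max(\|\theta\|,\|\theta'\|)\,\varepsilon_X\|\theta-\theta'\|.$$
So $\bar c$ is continuous, and we may let $N\to\infty$. ∎

*Proof of Theorem 7.* Implied constants depend only on $k$ and $\rho$.

**Upper bound.** The schedule is concave on $[0,T]$ and $\alpha_T=1$, so $1-\alpha_t\le(T-t)/T$ on that interval. Induction in (3) gives
$$\|\theta_t-\theta_{\mathrm S}\|\le\frac{\kappa(T-t+\kappa k)}{T}\,R\qquad(t\le T).$$
The inductive step uses $1+\rho\kappa=\kappa$ and $\rho(1+\kappa)\le\kappa$.

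The last $k$ errors up to time $T$ are therefore $O(R/T)$. After time $T$, inequality (3) shrinks this bound by a factor $\rho$ every $k$ rounds. So the deadline is met for large $T$, and $\sum_{t\ge T}e_t=O(R^2/T^2)$.

For $t<T$, the calculation behind (5) now gives
$$P_t=\rho\,\frac{X_t+\cosh\eta}{2\sinh\eta},\qquad \rho^2Q_t=\rho\,\frac{X_t-\cosh\eta}{2\sinh\eta}.$$
If $t+j<T$ and $j\le k$, then $X_{t+j}-X_t\le2\eta k\sinh(2\operatorname{artanh}\rho)$. Hence every coefficient in Lemma 4, applied with $N=T$, is at least
$$\rho\coth\eta-O(1)\ \ge\ \frac\rho\eta-O(1)=\frac T{\Lambda(\rho)}-O(1).$$
The right side of that lemma is $\|\theta_T-\theta_0\|^2=(1+O(1/T))R^2$. It follows that
$$\sum_{t\ge0}e_t\le(1+O(1/T))\,\frac{R^2\Lambda(\rho)}T.$$
Claim 1 and the Cauchy–Schwarz inequality give $U\le\frac{\varepsilon_X}2(k-1)^2\sum_te_t$, which proves the upper bound.

**Lower bound.** Use the random instance (9), and take $T\ge\delta^{-2}$. Work on the event of Lemma 6, and put $u=\sqrt{2U/\varepsilon_X}$. The cost is quadratic, so Claim 1 gives
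$$\sum_{t\ge1}\|\theta_t-\theta_{t-l}\|^2\le u^2\qquad(1\le l\le k-1).\tag{10}$$

If the distance traveled by time $T$ exceeds $BR$, then (10) with $l=1$ gives $u\ge kR\sqrt{\Lambda(\rho')/T}$.

Otherwise, Lemma 6 supplies times $t_0,\dots,t_n$. Let $\bar\theta_t$ be the average of $\theta_t,\dots,\theta_{t-k+2}$. Then
$$\|\bar\theta_t-\theta_t\|\le u,\qquad \bar\theta_t-\bar\theta_{t-1}=\frac{\theta_t-\theta_{t-k+1}}{k-1}.$$
By the triangle inequality and (10),
$$(1-\xi)R\sqrt{\Lambda(\rho')}\le2nu+\sum_{t=1}^T\|\bar\theta_t-\bar\theta_{t-1}\|\le\Big(2n+\frac{\sqrt T}{k-1}\Big)u.$$

The integer $n$ does not depend on $T$. So in either case, as $T\to\infty$,
$$TU\ge(1-o(1))(1-\xi)^2\,\frac{(k-1)^2}2\,\varepsilon_XR^2\Lambda(\rho'),$$
uniformly over algorithms. This holds with probability at least $1-\xi$. Take expectations, and then let $\xi\to0$ and $\rho'\to\rho$. ∎

### A.4 Proof of Theorem 8

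*Proof.* **$k$-Delayed RRM.** The map $G\circ\mathcal D$ is a $\rho$-contraction. Its successive steps therefore have lengths at most $(1+\rho)\rho^nR$, for $n=0,1,\dots$. These bounds sum to $(1+\rho)\kappa R$, and their squares sum to $(1+\rho)\kappa R^2$.

After each step, group $j$ responds to the preceding classifier for exactly $j-1$ rounds. Both bounds now follow from Definition 1 and Claim 1. In Example 3 with $\varphi=\pi$, the successive classifiers are $(-\rho)^nR$, and every inequality is an equality.

**RRM, upper bounds.** Here $\theta_t=g_t$ for $t\ge1$. By (2) and induction, all iterates lie within $R$ of $\theta_{\mathrm S}$, and hence within $2R$ of one another. We claim that
$$\|\theta_{t+1}-\theta_t\|\le\frac{4R\rho^n}{k\sqrt n}\qquad\text{for }t\ge1,\ \ n=\lceil t/k\rceil.\tag{11}$$

Run two random walks backward in time, from $t+1$ and from $t$, with steps uniform on $\{1,\dots,k\}$. Once they meet, they move together. From positions $a>b$, couple their steps as follows.

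- The upper walk moves to a uniform point $w$ of $\{a-k,\dots,a-1\}$.
- If $w\in\{b-k,\dots,b-1\}$, the lower walk also moves to $w$.
- Otherwise, the lower walk moves to the reflected point $a+b-k-1-w$.

The reflection exchanges the two intervals and preserves their intersection. So the lower walk's step is also uniform.

Let $a_n$ and $b_n$ be the positions after $n$ steps, and put $m=t+\frac12-n\frac{k+1}2$. If the walks have not met, then $a_n>m>b_n$. Hence
$$\Pr(a_n\ne b_n)=\Pr(a_n>m)-\Pr(b_n>m).$$
Since $a_n$ has the same law as $b_n+1$, this difference is the probability that $b_n$ equals one particular integer. By Lemma 3, it is at most $2/(k\sqrt n)$.

Both positions are at least 1 before each of the $n$ steps, so we can apply (1) $n$ times. This gives
$$\|\theta_{t+1}-\theta_t\|\le\rho^n\,\mathbb E\|\theta_{a_n}-\theta_{b_n}\|\le2R\rho^n\Pr(a_n\ne b_n),$$
which proves (11).

Each value of $n$ corresponds to $k$ values of $t$. Therefore
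$$\mathrm{Len}\le2R+4R\sum_{n\ge1}\frac{\rho^n}{\sqrt n}\le2R+4R\sqrt{\pi\kappa}\le10R\sqrt\kappa,$$
$$\sum_{t\ge1}e_t\le\frac{16R^2}k\sum_{n\ge1}\frac{\rho^{2n}}n\le\frac{16R^2}k\log\kappa.$$
In the sum $\sum_t\|\theta_t-\theta_{t-j+1}\|^2$, each of the first $j-1$ terms is at most $4R^2$. By the Cauchy–Schwarz inequality, the remaining terms add up to at most $(j-1)^2\sum_{t\ge1}e_t$. Claim 1 gives the bound on $U$.

**RRM, lower bound.** Consider Example 3 with $\varphi=\kappa^{-1/2}$. Put $a=\rho e^{i\varphi}$ and $u_t=\theta_t-\theta_{t-1}$. Then $u_1=(a-1)R$, and $u_t=a\,\mathbb E\,u_{t-J}$ for $t\ge2$. For every real $\omega$,
$$\mathrm{Len}\ge\Big|\sum_{t\ge1}u_te^{-i\omega t}\Big|=\frac{|a-1|\,R}{|1-a\,\mathbb Ee^{-i\omega J}|}.$$

Choose $\omega=2\varphi/(k+1)$. The variable $J$ is symmetric about $(k+1)/2$ and has variance $(k^2-1)/12$. So
$$a\,\mathbb Ee^{-i\omega J}=\rho\,\mathbb E\cos\!\big(\omega(J-\tfrac{k+1}2)\big)\in\big[\rho(1-\varphi^2/6),\ \rho\big].$$
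The denominator is thus at most $7/(6\kappa)$. Also, $|a-1|\ge\sin\varphi\ge\frac56\varphi$. We conclude that
$$\Delta=\varepsilon_X\,\mathrm{Len}\ge\tfrac57\sqrt\kappa\,\varepsilon_XR.\qquad∎$$
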